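\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\td}{\tau_\partial}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{{\bf A Dimension-Free Rate of Convergence to Quasi-Stationarity for Non-Expanding Colliding Stacks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $d$ independent stacks which share $m$ memory cells until the memory overflows. Stack $i$ gains a cell at rate $p_i$ and releases one at rate $q_i\geq p_i$. We prove that, for all $d$ and $m$, the spectral gap of the absorbed process is at least the gap of the same stacks in an infinite memory. Overflow need not be a rare event. Started from the empty memory, the conditioned law approaches the quasi-stationary distribution at this rate, with an explicit prefactor. For identical stacks with fixed rates $p<q$, the prefactor is $O(\sqrt d)$ uniformly in $m$, and both the rate and the power of $d$ are optimal. For identical stacks with $p\leq q$ and $m\geq d$, we determine the gap up to universal constants. The comparison of gaps fails for the banker algorithm: with unequal customers, the gap can be exponentially small in $d$.
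\end{abstract}

\section{Introduction}

A memory shared by many processes is exhausted sooner or later. One wants to know when this deadlock occurs and what the system looks like until then. Champagnat, Schott and Villemonais \cite{CSV} proposed to treat both questions with quasi-stationary distributions (QSD), for finite values of all parameters. In the lattice models, their error terms have the form $Ce^{-(\lambda_1-\lambda_0)t}$, where $\lambda_0<\lambda_1$ are the first two eigenvalues of the absorbed process. They do not estimate $C$ or the gap $\lambda_1-\lambda_0$, and several of their bounds are informative only if $\lambda_0\ll\lambda_1$. The dependence on the number of processes, which motivates their work, is thus left open.

We obtain this dependence for Knuth's colliding stacks, assuming that the stacks are independent and that the insertion rate $p_i$ of each stack does not exceed its deletion rate $q_i$. For any number $d$ of stacks and any memory size $m$, Theorem~\ref{thm:main} gives
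\[
\lambda_1-\lambda_0\geq\kappa:=\min_{i}\Big(p_i+q_i-2\sqrt{p_iq_i}\cos\frac{\pi}{2m+1}\Big)>\min_i(\sqrt{q_i}-\sqrt{p_i})^2 .
\]
The last quantity is the gap in an infinite memory, so absorption never lowers the gap. Moreover, starting from the empty memory, the law at time $t$ conditioned on no deadlock is within
\[
2\sqrt{(p_1+\dots+p_d)/\kappa}\;e^{-\kappa t}
\]
of the QSD in total variation. These bounds also cover crowded memories, where $\lambda_0$ grows linearly with $d$ and perturbation arguments give nothing.

Two further results complete the picture. For identical stacks with $p\leq q$ and $m\geq d$, the gap is of exact order $(\sqrt q-\sqrt p)^2+qd^2/m^2$ (Theorem~\ref{thm:crowd}). For the banker algorithm, which differs only by a cap on the needs of each customer, there are instances with unequal customers where each customer alone has gap at least $1$ and the absorbed process has an exponentially small gap (Theorem~\ref{thm:banker}).

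The proof is modelled on an argument for convex domains of $\mathbb{R}^d$. There the ground state is log-concave \cite{BL}, which is the starting point of lower bounds on the fundamental gap \cite{AC}. Bochner's formula then reduces Poincar\'e inequalities for unconditional log-concave measures to one-dimensional inequalities \cite{Kla,BCE}; see \cite{MZ} for recent dimension-free results on such measures. On the lattice, we need a notion of log-concavity which survives the dynamics and also controls a Bochner formula. We use the Lorentzian condition of \cite{BH,ALOV}, imposed on forward and backward differences simultaneously.

The closest uses of these tools that we know are the following. Jiang \cite{Jia} propagates the Lorentzian property along a semigroup by a product formula, to compare top eigenvalues of token graphs. Discrete Bochner formulas were developed in \cite{BCDP}. Chen and Wang \cite{CW} use a forward matrix condition for chains with linear death rates, and a backward one for chains with unit birth rates. For a conditioned process, neither the birth nor the death rates are explicit. The new steps here are the preservation of both conditions under reflection and absorption, a Bochner inequality for a product of two such functions, and an interpolation which turns it into a prefactor $\sqrt d$.

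Section~\ref{sec:ex} describes the two models. Section~\ref{sec:qsd} recalls the facts on QSD that we need, with the known quantitative results. The theorems and their proofs are in Section~\ref{sec:main}, and Section~\ref{sec:ccl} lists what remains open.

\section{Examples}
\label{sec:ex}

We write $\NN=\{0,1,\dots\}$, $e_1,\dots,e_d$ for the canonical basis and $e_0=0$. For $x\in\ZZ^d$, we set $|x|=x_1+\dots+x_d$ (a signed sum) and denote by $x^+$ the vector of positive parts.

\subsection{Colliding stacks}
\label{sec:stacks}

Fix $d,m\geq1$ and positive rates $p_i,q_i$. The vector $X_t\in\NN^d$ of stack sizes jumps by $e_i$ at rate $p_i$, and by $-e_i$ at rate $q_i$ if stack $i$ is not empty. The deadlock time $\td$ is the exit time from
\[
E=\{x\in\NN^d:\ |x|\leq m\}.
\]
Equivalently, $d$ independent M/M/1 queues are stopped when their total length exceeds $m$. We set $\bar p=p_1+\dots+p_d$.

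The case $d=2$ was proposed by Knuth \cite[Exercise 2.2.2.13]{Knu} and analyzed by Yao \cite{Yao}, Flajolet \cite{Fla}, Louchard and Schott \cite{LS} and Maier \cite{Mai}. Models of this type in higher dimension appear in \cite{MS,CDS}, with $d$ fixed and the memory size tending to infinity.

\subsection{Banker algorithm}
\label{sec:banker}

Here customer $i$ also has a maximal need $m_i$, and the jump $e_i$ is suppressed when $x_i=m_i$. Deadlock still occurs when $|x|$ exceeds $m$. This model is often analyzed together with the previous one, see \cite{LS,CDS,CSV}. We return to it only in Section~\ref{sec:slow}.

\section{Quasi-stationary distributions}
\label{sec:qsd}

\emph{A function $f$ on $E$ is always extended to $\ZZ^d$ by setting $f=0$ on $\NN^d\setminus E$ and then $f(x)=f(x^+)$.} With this convention, the absorbed stacks have generator
\[
Qf(x)=\sum_{i=1}^d\Big[p_i\big(f(x+e_i)-f(x)\big)+q_i\big(f(x-e_i)-f(x)\big)\Big],\qquad x\in E.
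\]
Let $P_t=e^{tQ}$, so that $P_t\one(x)=\PP_x(t<\td)$. The matrix $Q$ is irreducible and self-adjoint for
\[
\langle f,h\rangle=\sum_{x\in E}\rho(x)f(x)h(x),\qquad \rho(x)=\prod_i(p_i/q_i)^{x_i}.
\]
Let $\lambda_0<\lambda_1$ be the two smallest eigenvalues of $-Q$. Let $v>0$ satisfy $Qv=-\lambda_0v$ and $\langle v,v\rangle=\langle v,\one\rangle$. The QSD is $u=\rho v/\langle v,\one\rangle$. By the Perron--Frobenius theorem,
\[
e^{\lambda_0t}\PP_x(t<\td)\to v(x),\qquad \PP_x(X_t\in\cdot\mid t<\td)\to u\qquad(t\to\infty).
\]
Under $\PP_u$, the time $\td$ is exponential with parameter $\lambda_0$ and independent of the last jump. That jump goes from $x$ to $x+e_i$, where $|x|=m$, with probability $u(x)p_i/\lambda_0$ \cite[Proposition~3.2]{CSV}. We use the norm $\|\nu-\nu'\|_{TV}=\sup_A|\nu(A)-\nu'(A)|$.

If $p<q$, minus the generator of the M/M/1 queue has spectrum $\{0\}\cup[(\sqrt q-\sqrt p)^2,(\sqrt q+\sqrt p)^2]$. Hence, when $p_i<q_i$ for all $i$, the stacks in an infinite memory have spectral gap
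\[
\gamma_\infty=\min_i(\sqrt{q_i}-\sqrt{p_i})^2 .
\]
The min-max principle gives $\lambda_1-\lambda_0\geq\gamma_\infty-\lambda_0$, which is useful only if deadlock is rare. The inequalities of Aldous and Brown \cite{AB} are designed for that regime. Likewise, the recent high-dimensional results of Tanzi and Tenaglia \cite{TT} assume an absorbing set of vanishing stationary measure.

Beyond that regime, convergence to the QSD can be reduced to functional inequalities for the Doob transform of $Q$ by $v$ \cite{DM,Oca}. This requires information on $v$, and $v$ is not a product in our case. Diaconis, Houston-Edwards and Saloff-Coste \cite{DHS} obtain such information for inner-uniform lattice domains, with constants that depend on the dimension. We know of no earlier lower bound on $\lambda_1-\lambda_0$ for colliding stacks that is uniform in $d$ and $m$.

\section{Main results}
\label{sec:main}

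\subsection{Explicit convergence for any number of stacks}

\begin{thm}
\label{thm:main}
Consider the colliding stacks with $d,m\geq1$ and $0<p_i\leq q_i$ for all $i$. Set
\[
\kappa=\min_{i}\Big(p_i+q_i-2\sqrt{p_iq_i}\cos\frac{\pi}{2m+1}\Big),\qquad K=\sqrt{\bar p/\kappa}.
\]
Then $\lambda_1-\lambda_0\geq\kappa$ and, for all $t\geq0$,
\begin{align}
\big\|\PP_0(X_t\in\cdot\mid t<\td)-u\big\|_{TV}&\leq 2Ke^{-\kappa t},\label{eq:tv}\\
\Big|\log\frac{\PP_0(t<\td)}{v(0)e^{-\lambda_0t}}\Big|&\leq 6K^2e^{-\kappa t}.\label{eq:surv}
\end{align}
For an arbitrary initial state $x\in E$,
\begin{equation}
\label{eq:tvx}
\big\|\PP_x(X_t\in\cdot\mid t<\td)-u\big\|_{TV}\leq(2K+C_x)e^{-\kappa t},
\end{equation}
where $C_x=\prod_i\big(2d(q_i+\bar p)/p_i\big)^{x_i/2}$.
\end{thm}

By the Markov property, \eqref{eq:tv} also describes the deadlock itself. Given $t<\td$, the law of $(\td-t,X_{\td-},X_{\td})$ is within $2Ke^{-\kappa t}$ of the law of $(\td,X_{\td-},X_{\td})$ under $\PP_u$, recalled in Section~\ref{sec:qsd}. The theorem also applies to several separate memories, each with its own independent stacks, stopped at the first overflow. Indeed these remain independent given survival, so the gap is the smallest of their gaps and the error bounds add up.

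\begin{rem}[Optimality]
\label{rem:opt}
Suppose that $p_i<q_i$ for all $i$. Finitely supported functions are dense in $\ell^2(\NN^d,\rho)$, so min-max gives $\lambda_0\to0$ and $\lambda_1\to\gamma_\infty$ as $m\to\infty$. Therefore
\[
\inf_{m\geq1}(\lambda_1-\lambda_0)=\gamma_\infty .
\]
For identical rates $p<q$, the right-hand side of \eqref{eq:tv} is at most $C\sqrt d\,e^{-\gamma_\infty t}$ with $C=C(p,q)$. Suppose that $\sqrt d$ could be replaced by $d^a$ with $0\leq a<1/2$, uniformly in $m$. Compare the conditioned laws at times $t$ and $t'$, and let $m$ and then $t'$ tend to infinity. We find that $d$ independent queues started empty are at distance $o(1)$ from equilibrium at time $t=b\gamma_\infty^{-1}\log d$, for $a<b<1/2$. However, the spectral measure of one queue at $0$ charges every neighborhood of $\gamma_\infty$. So the probability that a given queue is empty exceeds its equilibrium value by $e^{-(\gamma_\infty+o(1))t}=d^{-b+o(1)}$. By Chebyshev's inequality, the number of empty queues separates the two laws, a contradiction.
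\end{rem}

The proof of Theorem~\ref{thm:main} occupies the next three subsections.

\subsection{Log-concavity of survival probabilities}

Call a real symmetric matrix \emph{hyperbolic} if it has at most one positive eigenvalue. This property is preserved by limits, by lowering a diagonal entry, and by $M\mapsto S^{\top}MS$. If $M$ is hyperbolic and $M_{aa}>0$, then
\begin{equation}
\label{eq:rcs}
M_{aa}\;\xi^{\top}M\xi\leq(M\xi)_a^2\qquad\text{for all }\xi .
\end{equation}
Otherwise $M$ would be positive definite on the plane spanned by $\xi$ and the $a$-th basis vector.

Let $\cL$ be the set of functions $F:\ZZ^d\to(0,\infty)$, nonincreasing in each coordinate, such that both matrices
\[
M_F^{\pm}(x)=\big(F(x\pm(e_a+e_b))\big)_{0\leq a,b\leq d}
\]
are hyperbolic for all $x\in\ZZ^d$. The matrix facts behind (i) and (iv) below are standard in the theory of Lorentzian polynomials \cite{ALOV,BH}; we include their short proofs.

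\begin{lem}
\label{lem:ops}
If $F\in\cL$, the following functions belong to $\cL$:
\begin{itemize}
\item[(i)] $(1-\varepsilon)F(x)+\varepsilon F(x\pm e_k)$, for $\varepsilon\in[0,1]$ and $1\leq k\leq d$;
\item[(ii)] $c(|x|)F(x)$, for $c:\ZZ\to(0,\infty)$ nonincreasing and log-concave;
\item[(iii)] $F(x^+)$;
\item[(iv)] $F(x)^r$, for $0<r<1$.
\end{itemize}
\end{lem}

\begin{proof}
Positivity and monotonicity are clear in all cases.

(i) Row $k$ of $M_F^+(x)$ equals row $0$ of $M_F^+(x+e_k)$. By \eqref{eq:rcs}, both quadratic forms are nonpositive on the hyperplane orthogonal to this row. The same holds for their convex combinations, which are therefore hyperbolic. For $M^-$, use that row $0$ of $M_F^-(x)$ equals row $k$ of $M_F^-(x+e_k)$.

(ii) Put $M=M_F^\pm(x)$ and $c_j=c(|x|\pm j)$. The new matrix has entries $c_0M_{00}$, $c_1M_{0i}$ and $c_2M_{ij}$ for $i,j\geq1$. Since $c_0\leq c_1^2/c_2$, it is obtained by lowering the $(0,0)$ entry of $SMS$, where $S=\mathrm{diag}(c_1/\sqrt{c_2},\sqrt{c_2},\dots,\sqrt{c_2})$.

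(iii) It suffices to treat $\tilde F(x)=F(\bar x)$, where $\bar x$ is $x$ with a single coordinate $x_k$ replaced by $x_k^+$. The matrix $M^+$ is unchanged if $x_k\geq0$, and $M^-$ is unchanged if $x_k\geq2$. If $x_k=1$, only the $(k,k)$ entry of $M^-$ changes, and it is lowered from $F(x-2e_k)$ to $F(x-e_k)$. In the remaining cases, $M^\pm_{\tilde F}(x)$ is obtained from $M^\pm_F(\bar x)$ by replacing the index $k$ by $0$ in rows and columns, an operation of the form $S^\top MS$. The one exception is $M^+$ at $x_k=-1$, where the $(k,k)$ entry is then lowered from $F(\bar x)$ to $F(\bar x+e_k)$.

(iv) Put $M=M_F^\pm(x)$ and $A_{ab}=M_{ab}/(M_{0a}M_{0b})$. By \eqref{eq:rcs}, $A$ is negative semidefinite on $\{\xi:\sum_a\xi_a=0\}$. Schoenberg's theorem then says that $(e^{-sA_{ab}})_{a,b}$ is positive semidefinite for all $s>0$. Since $z^r$ is a positive multiple of $\int_0^\infty(1-e^{-sz})s^{-1-r}ds$, the matrix $(A_{ab}^r)$ is negative semidefinite on the same hyperplane. Hence it is hyperbolic, and so is $(M_{ab}^r)$.
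\end{proof}

Let $\overline\cL$ be the closure of $\cL$ for pointwise convergence. Let $\cC$ be the set of positive functions on $E$ whose extension belongs to $\overline\cL$.

\begin{prop}
\label{prop:class}
We have $P_t\cC\subset\cC$ for all $t\geq0$. The class $\cC$ contains $x\mapsto\theta^{|x|}$ for $0<\theta\leq1$, and $v^r$ for $0\leq r\leq1$. Every $f\in\cC$ is nonincreasing and satisfies, for $x\in E$, $\xi\in\mathbb{R}^d$ and both signs,
\begin{equation}
\label{eq:lor}
\Big(\sum_{i=1}^df(x\pm e_i)\xi_i\Big)^2\geq f(x)\sum_{i,j=1}^df\big(x\pm(e_i+e_j)\big)\xi_i\xi_j .
\end{equation}
\end{prop}

\begin{proof}
The operations of Lemma~\ref{lem:ops} are continuous, so they preserve $\overline\cL$. If $F\in\overline\cL$, the extension of $F|_E$ is also in $\overline\cL$: apply (ii) with $c(n)=e^{-b(n-m)^+}$, let $b\to\infty$, and apply (iii). Starting from the constant function $1$ and using (ii), we obtain $\theta^{|\cdot|}\in\cC$.

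Let $A_i^\pm f(x)=f(x\pm e_i)-f(x)$ for $x\in E$. By (i) and the previous observation, $I+\varepsilon A_i^\pm$ preserves $\cC$ for $0\leq\varepsilon<1$. Since $P_t$ preserves strict positivity and
\[
P_t=\lim_{n\to\infty}\Big[\prod_{i=1}^d\Big(I+\frac{tp_i}{n}A_i^+\Big)\Big(I+\frac{tq_i}{n}A_i^-\Big)\Big]^n,
\]
it preserves $\cC$. Hence $v=\lim e^{\lambda_0t}P_t\one\in\cC$, and $v^r\in\cC$ by (iv). Finally, \eqref{eq:lor} is \eqref{eq:rcs} for $M_f^\pm(x)$, with $a=0$ and $\xi_0=0$.
\end{proof}

\subsection{A Poincar\'e inequality with two weights}
\label{sec:poincare}

At an intermediate time, the law of the conditioned process is proportional to $\rho fh$, where $f$ accounts for the past and $h$ for the future. We need a Poincar\'e inequality for all such laws.

Fix $f,h\in\cC$, and let $\Var_{fh}$ be the variance under $\rho fh/\langle f,h\rangle$. Let $E'$ and $E''$ be the subsets of $E$ where $|y|\leq m-1$ and $|y|\leq m-2$ respectively. Put $\nabla_ig(y)=g(y+e_i)-g(y)$ and
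\[
\mu_i(y)=p_i\rho(y)f(y)h(y+e_i),\qquad w_{ij}(y)=p_ip_j\rho(y)f(y)h(y+e_i+e_j).
\]
For $g$ on $E$ and $\varphi$ on $E'$, define
\begin{align*}
\cE_{f,h}(g)&=\sum_i\|\nabla_ig\|_i^2,\qquad\text{where }\|\varphi\|_i^2=\sum_{y\in E'}\mu_i(y)\varphi(y)^2,\\
\cD_i(\varphi)&=\sum_j\sum_{y\in E''}w_{ij}(y)\big(\nabla_j\varphi(y)\big)^2+q_i\sum_{y\in E',\,y_i=0}\mu_i(y)\varphi(y)^2 .
\end{align*}
Let $\kappa(f,h)$ be the infimum of $\cD_i(\varphi)/\|\varphi\|_i^2$ over all $i$ and all $\varphi\neq0$.

\begin{prop}
\label{prop:poincare}
For all $f,h\in\cC$ and all functions $g$ on $E$,
\begin{equation}
\label{eq:poincare}
\kappa(f,h)\,\langle f,h\rangle\Var_{fh}(g)\leq\cE_{f,h}(g).
\end{equation}
If $p_i\leq q_i$ for all $i$, then $\kappa(f,h)\geq\kappa$.
\end{prop}

\begin{proof}
Consider the chain on $E$ which jumps by $e_i$ at rate $p_ih(x+e_i)/h(x)$ and, if $x_i\geq1$, by $-e_i$ at rate $q_if(x-e_i)/f(x)$. It is irreducible and reversible for $\rho fh$, with Dirichlet form $\cE_{f,h}$. Its generator is $Gg=B/h-D/f$, where
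\[
B(x)=\sum_ip_ih(x+e_i)\nabla_ig(x),\qquad D(x)=\sum_{i:\,x_i\geq1}q_if(x-e_i)\nabla_ig(x-e_i).
\]
Thus
\[
\sum_E\rho fh\,(Gg)^2=\sum_E\rho\,\frac fh\,B^2+\sum_E\rho\,\frac hf\,D^2-2\sum_E\rho BD .
\]
We treat the three sums in turn, writing $\sum'$ for a sum over $1\leq i,j\leq d$ and $y\in E''$.

Inequality \eqref{eq:lor} for $h$, with the sign $+$ and $\xi_i=p_i\nabla_ig(x)$, gives
\[
\sum_E\rho\,\frac fh\,B^2\geq{\sum}'w_{ij}(y)\nabla_ig(y)\nabla_jg(y).
\]
Next apply \eqref{eq:lor} to $f$, with the sign $-$ and $\xi_i=q_i\nabla_ig(x-e_i)\one_{x_i\geq1}$. When $x-e_i-e_j\in\NN^d$, call this point $y$ and use $q_iq_j\rho(x)=p_ip_j\rho(y)$. The only other nonzero terms have $i=j$ and $x_i=1$, and for them $f(x-2e_i)=f(x-e_i)$ by our convention. Hence
\[
\sum_E\rho\,\frac hf\,D^2\geq{\sum}'w_{ij}(y)\nabla_ig(y+e_j)\nabla_jg(y+e_i)+\sum_iq_i\sum_{y\in E',\,y_i=0}\mu_i(y)\big(\nabla_ig(y)\big)^2 .
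\]
Finally, the substitution $x=y+e_j$ gives
\[
\sum_E\rho BD={\sum}'w_{ij}(y)\nabla_ig(y+e_j)\nabla_jg(y).
\]
Since $w_{ij}=w_{ji}$, the primed sums combine into $\sum'w_{ij}(\nabla_j\nabla_ig)(\nabla_i\nabla_jg)$, and the two factors are equal. We obtain the Bochner inequality
\[
\sum_E\rho fh\,(Gg)^2\geq\sum_i\cD_i(\nabla_ig)\geq\kappa(f,h)\,\cE_{f,h}(g).
\]
Applied to eigenfunctions, it shows that all nonzero eigenvalues of $-G$ are at least $\kappa(f,h)$. This is \eqref{eq:poincare}.

To bound $\kappa(f,h)$, fix $i$. The form $\cD_i$ is the Dirichlet form, with respect to $\mu_i$, of a killed chain on $E'$. This chain jumps by $e_j$ and by $-e_j$ at the respective rates
\begin{equation}
\label{eq:rates}
\beta_j(y)=p_j\frac{h(y+e_i+e_j)}{h(y+e_i)}\leq p_j,\qquad \delta_j(y)=q_j\frac{f(y-e_j)}{f(y)}\geq q_j .
\end{equation}
When $y_j=0$, we have $\delta_j=q_j$; the jump $-e_j$ is then suppressed if $j\neq i$, and kills the chain if $j=i$. Let $G_i$ be its generator. For any $\psi>0$ on $E'$,
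\begin{equation}
\label{eq:super}
\cD_i(\varphi)\geq\sum_{E'}\mu_i\,\frac{-G_i\psi}{\psi}\,\varphi^2 .
\end{equation}
This follows by summing over edges the elementary inequality
\[
(\varphi(y)-\varphi(z))^2\geq(\psi(y)-\psi(z))\Big(\frac{\varphi(y)^2}{\psi(y)}-\frac{\varphi(z)^2}{\psi(z)}\Big).
\]
Suppose that $\psi(y)=\psi_0(y_i)$, with $\psi_0$ nondecreasing on $\{-1,\dots,m\}$ and $\psi_0(-1)=0$. By \eqref{eq:rates}, with $n=y_i$,
\begin{equation}
\label{eq:compare}
G_i\psi(y)\leq p_i\big(\psi_0(n+1)-\psi_0(n)\big)-q_i\big(\psi_0(n)-\psi_0(n-1)\big).
\end{equation}
If $p_i\leq q_i$, we may take $\psi_0(n)=(q_i/p_i)^{n/2}\sin\frac{(n+1)\pi}{2m+1}$. The right-hand side of \eqref{eq:compare} then equals $-\big(p_i+q_i-2\sqrt{p_iq_i}\cos\frac\pi{2m+1}\big)\psi_0(n)$. By \eqref{eq:super}, $\kappa(f,h)\geq\kappa$.
\end{proof}

\subsection{Distribution before deadlock and deadlock time}
\label{sec:proof}

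We now assume $p_i\leq q_i$ for all $i$. Fix $t\geq0$. For $f,h\in\cC$, let $(Y,Y')$ have the law
\[
\Pi_{f,h}(x,y)=\frac{\rho(x)f(x)P_t(x,y)h(y)}{\langle f,P_th\rangle},\qquad x,y\in E.
\]
The laws of $Y$ and $Y'$ are proportional to $\rho f\,P_th$ and $\rho h\,P_tf$.

\begin{prop}
\label{prop:cov}
Under $\Pi_{f,h}$, for all functions $g,k$ on $E$,
\[
\big|\Cov\big(g(Y),k(Y')\big)\big|\leq e^{-\kappa t}\sqrt{\Var g(Y)\,\Var k(Y')}.
\]
\end{prop}

\begin{proof}
We may assume that $g(Y)$ is centered. For $0\leq s\leq t$, put $f_s=P_sf$, $h_s=P_{t-s}h$ and $g_s=P_s(fg)/f_s$. Then $f_s,h_s\in\cC$, the product $\langle f_s,h_s\rangle$ is constant, and $\langle f_sg_s,h_s\rangle=0$. The function $V(s)=\langle f_sg_s^2,h_s\rangle$ satisfies
\begin{align*}
V'(s)&=\big\langle 2g_sQ(f_sg_s)-g_s^2Qf_s-Q(f_sg_s^2),\,h_s\big\rangle\\
&=-\sum_{x\neq y}\rho(x)Q(x,y)h_s(x)f_s(y)\big(g_s(y)-g_s(x)\big)^2\\
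&=-\cE_{f_s,h_s}(g_s)-\cE_{h_s,f_s}(g_s)\leq-2\kappa V(s),
\end{align*}
by Proposition~\ref{prop:poincare} for the pairs $(f_s,h_s)$ and $(h_s,f_s)$. Hence $\Var g_t(Y')\leq e^{-2\kappa t}\Var g(Y)$. By reversibility, $g_t(Y')=\mathbb{E}[g(Y)\mid Y']$. The Cauchy--Schwarz inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $f=h=v$, the generator $G$ of Section~\ref{sec:poincare} is $Gg=v^{-1}(Q+\lambda_0)(vg)$. Its gap is $\lambda_1-\lambda_0$, so $\lambda_1-\lambda_0\geq\kappa$.

For the other bounds, we join $\one_{\{0\}}$ to $v$ by a path in $\cC$:
\[
F_r(x)=(1+r)^{|x|}\quad(-1<r\leq0),\qquad F_r=v^r\quad(0\leq r\leq1).
\]
Let $\ell_r=\partial_r\log F_r$. We claim that, for every $h\in\cC$,
\begin{equation}
\label{eq:speed}
\sqrt{\Var_{F_rh}(\ell_r)}\leq S(r):=
\begin{cases}
K(1+r)^{-1/2},&-1<r<0,\\
1.6\,K,&0<r<1.
\end{cases}
\end{equation}
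By Proposition~\ref{prop:poincare}, it suffices to bound either $\cE_{h,F_r}(\ell_r)$ or $\cE_{F_r,h}(\ell_r)$.

If $r<0$, then $\nabla_i\ell_r=1/(1+r)$ on $E'$, so $\cE_{h,F_r}(\ell_r)\leq\bar p\langle F_r,h\rangle/(1+r)$. If $r\geq1/2$, then $\ell_r=\log v$ is nonincreasing and
\[
\cE_{h,F_r}(\ell_r)=\sum_{E'}\rho F_rh\sum_ip_ie^{-r|\nabla_i\log v|}(\nabla_i\log v)^2\leq16e^{-2}\,\bar p\,\langle F_r,h\rangle .
\]
If $0<r<1/2$, we use that every positive function $H$ on $E$ with $QH\leq0$ satisfies
\begin{equation}
\label{eq:ratio}
\sum_iq_i\Big(\frac{H(x-e_i)}{H(x)}-1\Big)\leq\bar p,\qquad x\in E.
\end{equation}
Put $z_i=v(x-e_i)/v(x)\geq1$. We have $\sqrt z\log^2z\leq\sqrt6\,(z-1)$ for $z\geq1$, because $\sinh w\geq w+w^3/6\geq2w^2/\sqrt6$ for $w=\frac12\log z$. So \eqref{eq:ratio} for $H=v$ gives
\[
\cE_{F_r,h}(\ell_r)=\sum_E\rho F_rh\sum_iq_iz_i^r\log^2z_i\leq\sqrt6\,\bar p\,\langle F_r,h\rangle .
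\]
Both $16e^{-2}$ and $\sqrt6$ are less than $1.6^2$, which proves \eqref{eq:speed}. Note that $\int_{-1}^1S(r)\,dr=3.6\,K$.

\emph{Proof of \eqref{eq:tv}.} For $A\subset E$, let $a(r)=\Pi_{F_r,\one}(Y'\in A)$. Then $a(1)=u(A)$, and $a(r)\to\PP_0(X_t\in A\mid t<\td)$ as $r\to-1$. For $r\neq0$, we have $a'(r)=\Cov(\ell_r(Y),\one_A(Y'))$. Proposition~\ref{prop:cov} and \eqref{eq:speed} with $h=P_t\one$ give $|a'(r)|\leq\frac12S(r)e^{-\kappa t}$. Therefore
\begin{equation}
\label{eq:path}
|a(r)-u(A)|\leq2Ke^{-\kappa t}\qquad\text{for all }r\in(-1,1],
\end{equation}
and \eqref{eq:tv} follows.

\emph{Proof of \eqref{eq:surv}.} Let $\Phi(r,s)=\log\langle F_r,P_tF_s\rangle$ on $[-1,1]\times[0,1]$, where $F_{-1}=\one_{\{0\}}$. For $r\neq 0$ in the interior, $\partial_r\partial_s\Phi$ is the covariance of $\ell_r(Y)$ and $\ell_s(Y')$ under $\Pi_{F_r,F_s}$. Its absolute value is thus at most $S(r)S(s)e^{-\kappa t}$. Integrating,
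\[
|\Phi(1,1)-\Phi(1,0)-\Phi(-1,1)+\Phi(-1,0)|\leq3.6\times1.6\,K^2e^{-\kappa t}.
\]
The first two terms cancel by the normalization of $v$. Moreover $\Phi(-1,1)=\log(v(0)e^{-\lambda_0t})$ and $\Phi(-1,0)=\log\PP_0(t<\td)$.

\emph{Proof of \eqref{eq:tvx}.} Take $1+r=1/(2d)$ and work under $\Pi_{F_r,\one}$. Let $k(y)=\PP_y(X_t\in A\mid t<\td)$, so that $k(Y)=\mathbb{E}[\one_A(Y')\mid Y]$. Then $\Var k(Y)=\Cov(k(Y),\one_A(Y'))$, and Proposition~\ref{prop:cov} gives $\Var k(Y)\leq e^{-2\kappa t}/4$.

The function $H=P_t\one$ is nonincreasing and $QH=P_tQ\one\leq0$. By \eqref{eq:ratio}, $H(x)\geq H(0)\prod_i(q_i/(q_i+\bar p))^{x_i}$. Also $\langle F_r,H\rangle\leq H(0)(1-\frac1{2d})^{-d}\leq2H(0)$. So $Y=x$ has probability at least $C_x^{-2}/2$, and $|k(x)-a(r)|\leq C_xe^{-\kappa t}$. We conclude with \eqref{eq:path}.
\end{proof}

\subsection{The order of the gap for identical stacks}

When $p_i=q_i=q$, the rate $\kappa$ is of order $q/m^2$. But each stack has only $m/d$ cells at its disposal on average, and the next theorem shows that this smaller length governs the gap.

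\begin{thm}
\label{thm:crowd}
Assume that $p_i=p\leq q=q_i$ for all $i$ and that $m\geq d$. Put $\gamma_*=(\sqrt q-\sqrt p)^2+qd^2/m^2$. Then
\[
10^{-7}\gamma_*\leq\lambda_1-\lambda_0\leq4000\,\gamma_* .
\]
Moreover, \eqref{eq:tv}, \eqref{eq:surv} and \eqref{eq:tvx} remain true if $\kappa$ is replaced by $10^{-7}\gamma_*$, also in the definition of $K$.
\end{thm}

\begin{proof}
\emph{Lower bound.} In the proof of Theorem~\ref{thm:main}, the constant $\kappa$ enters only through the bound $\kappa(f,h)\geq\kappa$, for $f$ and $h$ of the form $P_sF_r$. These functions are now symmetric in the coordinates. Since $\kappa\geq(\sqrt q-\sqrt p)^2$, it suffices to prove, for symmetric $f,h\in\cC$,
\begin{equation}
\label{eq:goal}
\cD_1(\varphi)\geq10^{-6}\,q\,\frac{d^2}{m^2}\,\|\varphi\|_1^2 .
\end{equation}
Here $\|\cdot\|_1$ is the weighted norm of Section~\ref{sec:poincare} for $i=1$.

Take $\psi_0(n)=\sqrt{n+1}$ in \eqref{eq:compare}. Since $p\leq q$ and $2-\sqrt{1+z}-\sqrt{1-z}\geq z^2/4$ on $[0,1]$, \eqref{eq:super} gives the Hardy inequality
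\begin{equation}
\label{eq:hardy}
\cD_1(\varphi)\geq\frac q4\sum_{y\in E'}\mu_1(y)\frac{\varphi(y)^2}{(y_1+1)^2}.
\end{equation}
This proves \eqref{eq:goal} for $d=1$. For $d\geq2$, we must also control large values of $y_1$.

We first note that a symmetric $f\in\cC$ satisfies
\begin{equation}
\label{eq:schur}
f(x+e_1)\leq f(x+e_j)\qquad\text{if }x\in\NN^d,\ j\geq2,\ x_j\leq x_1 .
\end{equation}
Both sides vanish if $|x|\geq m$. Otherwise, consider $f$ on the lattice segment of $E$ through these two points, in the direction $e_1-e_j$. It is positive there and symmetric about the middle of the segment. It is also log-concave, since the $2\times2$ principal minors of $M_f^+$ are nonpositive. As $x+e_j$ is at least as close to the middle as $x+e_1$, \eqref{eq:schur} follows. Applying it to $h$ and $f$, we see that the rates \eqref{eq:rates} for $i=1$ satisfy
\begin{equation}
\label{eq:order}
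\beta_1\leq\beta_j\leq q\leq\delta_j\leq\delta_1\qquad\text{whenever }y_j\leq y_1 .
\end{equation}

Let $L=\lceil4m/(d-1)\rceil\leq9m/d$ and $c(n)=\min(n,2L-n)^+$. Define
\[
W(y)=y_1-\frac1{2(d-1)L}\sum_{j=2}^d\ \sum_{n=0}^{y_j}c(n).
\]
Fix $y\in E'$ with $y_1\geq2L$, and put $\Delta=\delta_1-\beta_1\geq0$. Jumps of a coordinate with $y_j>y_1$ do not change $W$. For the other coordinates, \eqref{eq:order} gives
\[
c(y_j)\delta_j-c(y_j+1)\beta_j\leq L\Delta-q\big(c(y_j+1)-c(y_j)\big),
\]
and this inequality is trivial if $y_j>y_1$. The increment $c(y_j+1)-c(y_j)$ is always at least $-1$, and equals $1$ if $y_j<L$. At most $m/L\leq(d-1)/4$ indices have $y_j\geq L$. So these increments sum to at least $(d-1)/2$, and
\[
G_1W(y)=-\Delta+\frac1{2(d-1)L}\sum_{j\geq2}\big(c(y_j)\delta_j-c(y_j+1)\beta_j\big)\leq-\frac\Delta2-\frac q{4L}.
\]
A jump of a coordinate $j\geq2$ changes $W$ by at most $1/(2(d-1))$. By \eqref{eq:order}, the squared jumps of $W$, weighted by their rates, therefore sum to at most $\frac54(2q+\Delta)$. Let $\psi=e^{W/(20L)}$. Using $e^z\leq1+z+z^2$ for $|z|\leq1$, we obtain
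\begin{equation}
\label{eq:lyap}
\frac{G_1\psi}{\psi}\leq-\frac{\Delta}{40L}-\frac q{80L^2}+\frac{2q+\Delta}{320L^2}\leq-\frac q{160L^2}\qquad\text{on }\{y_1\geq2L\}.
\end{equation}

Let $\chi(y)=\min(1,(y_1/L-2)^+)$. By \eqref{eq:hardy}, $q\|\varphi\one_{y_1<3L}\|_1^2\leq36L^2\cD_1(\varphi)$. By \eqref{eq:super}, \eqref{eq:lyap} and $w_{11}\leq q\mu_1$,
\[
\frac q{160L^2}\|\chi\varphi\|_1^2\leq\cD_1(\chi\varphi)\leq2\cD_1(\varphi)+\frac{2q}{L^2}\|\varphi\one_{y_1<3L}\|_1^2\leq74\,\cD_1(\varphi).
\]
Hence $q\|\varphi\|_1^2\leq11876\,L^2\cD_1(\varphi)$. Since $81\times11876<10^6$, this proves \eqref{eq:goal}.

\medskip
\emph{Upper bound.} Let $N=\lfloor m/d\rfloor\geq1$. Put $\zeta(n)=\cos\frac{(2n+1)\pi}{4N+6}$ for $-1\leq n\leq N$, and $\zeta(n)=0$ for $n>N$. This function is nonincreasing and $\zeta(-1)=\zeta(0)$. As $q\geq p$, for $0\leq n\leq N$ we have
\[
p(\zeta(n+1)-\zeta(n))+q(\zeta(n-1)-\zeta(n))\geq-\frac{p\pi^2}{(2N+3)^2}\,\zeta(n).
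\]
The test function $\prod_i\zeta(x_i)$, supported in $E$, then gives
\begin{equation}
\label{eq:l0}
\frac{\lambda_0}d\leq\min\Big(\frac p2,\ \frac{5p\,d^2}{2m^2}\Big).
\end{equation}
Let $\phi=\sqrt\rho\,v/\sqrt{\langle v,v\rangle}$, so that $\lambda_0=\sum_i\sum_{x\in\NN^d}(\sqrt p\,\phi(x)-\sqrt q\,\phi(x+e_i))^2$. Let $\alpha_n$ be the Euclidean norm of $\phi\one_{x_1=n}$. By symmetry and the triangle inequality,
\begin{equation}
\label{eq:marginal}
\sum_{n\geq0}(\sqrt p\,\alpha_n-\sqrt q\,\alpha_{n+1})^2\leq\lambda_0/d .
\end{equation}
Put $\omega=\sum_n\alpha_n\alpha_{n+1}$ and $\sigma=\max_n\alpha_n^2$. Expanding \eqref{eq:marginal} and using \eqref{eq:l0}, we get $\omega\geq\frac14\sqrt{p/q}$. Separating the largest $\alpha_n$ from the others, Cauchy--Schwarz gives $\omega\leq2\sqrt{1-\sigma}$.

A density on $\mathbb{R}$ bounded by $\sigma$ has variance at least $1/(12\sigma^2)$. Adding an independent uniform variable on $[0,1]$ to $x_1$, we deduce
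\[
\Var_{v^2}(x_1)\geq\frac{\sigma^{-2}-1}{12}\geq\frac{\omega^2}{48\sigma^2}.
\]
On the other hand, $\cE_{v,v}(x_1)/\langle v,v\rangle=\sqrt{pq}\sum_x\phi(x)\phi(x+e_1)\leq\sqrt{pq}\,\omega$. Hence $\lambda_1-\lambda_0\leq48\sqrt{pq}\,\sigma^2/\omega\leq192\,q\sigma^2$. Finally, by \eqref{eq:marginal},
\[
\sigma\leq\sum_n|\alpha_n^2-\alpha_{n+1}^2|\leq2\Big(\sum_n(\alpha_n-\alpha_{n+1})^2\Big)^{1/2}\leq\frac2{\sqrt q}\Big(\sqrt{\lambda_0/d}+\sqrt q-\sqrt p\Big).
\]
With \eqref{eq:l0}, this yields $q\sigma^2\leq20\gamma_*$, and so $\lambda_1-\lambda_0\leq3840\,\gamma_*$.
\end{proof}

\begin{rem}
Fix $p\leq q$ and a finite $b<p/(q-p)$, with $p/0=\infty$. If $m\leq bd$, the law $(\alpha_n^2)$ has mean at most $b$. Such laws form a compact set on which the left-hand side of \eqref{eq:marginal} is continuous and positive. So $\lambda_0$ is of order $d$ in this crowded regime, and the bound $\gamma_\infty-\lambda_0$ of Section~\ref{sec:qsd} is negative for large $d$.
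\end{rem}

\subsection{Slow convergence for the banker algorithm}
\label{sec:slow}

Lemma~\ref{lem:ops}(iii) handles reflection at $0$, but has no counterpart for reflection at a maximal need. The conclusion of Theorem~\ref{thm:main} itself fails in that case.

\begin{thm}
\label{thm:banker}
For every $d\geq50$, there is a banker model with $d+1$ customers, $m=10d^2$ and rates $p_i=q_i\geq1$, such that each customer alone, on $\{0,\dots,m_i\}$, has spectral gap at least $1$, while
\[
\lambda_1-\lambda_0\leq d\,2^{-\lfloor d/50\rfloor}.
\]
\end{thm}

The example has one large, fast customer and $d$ small ones. To avoid deadlock, either the small customers all stay idle, or the large one stays away from its maximal need. We tune one rate so that the two strategies are equally likely. This imitates the avoided crossing in adiabatic quantum search \cite{FGGS}.

\begin{proof}
Customers $1,\dots,d$ have $m_i=1$ and $p_i=q_i=1$, hence gap $2$. Customer $0$ has $m_0=m$ and $p_0=q_0=J$. Write $k=x_1+\dots+x_d$. The absorbed generator $Q$ is symmetric, and $-Q=dI-A+H$. Here $A$ is the adjacency matrix for changes of one small customer, and $H$ acts on $x_0\in\{0,\dots,m-k\}$. For given $k$, the smallest eigenvalue of $H$ is
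\[
\eta_0=0,\qquad \eta_k=4J\sin^2\frac{\pi}{4(m-k)+6}\quad(1\leq k\leq d),
\]
because the upper end is reflecting if $k=0$ and absorbing otherwise.

We let $J$ range over the interval where $1\leq\eta_1\leq4d$. Then $J\geq1$, and customer $0$ alone has gap $4J\sin^2\frac\pi{2m+2}\geq\eta_1\geq1$. Since $\eta_d/\eta_1\leq(1+\frac d{m-d})^2\leq1+\frac1{4d}$, we have $\eta_d\leq\eta_1+1$. The test function $\one_{k=0}$ gives $\lambda_0\leq d$. The ground state of $H$ for $k=d$, viewed as a function of $x_0$ alone, gives $\lambda_0\leq\eta_d$.

Let $\phi$ be the positive unit eigenvector for $\lambda_0$, and let $\alpha_k$ be its norm on layer $k$. Put $n=\lfloor d/50\rfloor$. For $k<2n$, the block of $A$ between layers $k$ and $k+1$ has norm at most $\sqrt{(k+1)(d-k)}\leq d/5$. Pairing the eigenvalue equation with the restriction of $\phi$ to layer $k$, we get
\[
(d+\eta_k-\lambda_0)\alpha_k\leq\tfrac d5(\alpha_{k-1}+\alpha_{k+1}),\qquad 0\leq k<2n,\quad\alpha_{-1}=0.
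\]
As $\lambda_0\leq\eta_1+1$, it follows that
\begin{equation}
\label{eq:layers}
\alpha_k\leq\tfrac14(\alpha_{k-1}+\alpha_{k+1}),\qquad1\leq k<2n .
\end{equation}
Iterating $n$ times gives $\alpha_n\leq2^{-n}$.

Consider $M=\sum_{k\leq n}\alpha_k^2$, a continuous function of $J$. If $\eta_1=1$, then $\lambda_0\leq2$ and \eqref{eq:layers} also holds for $k=0$. By induction, $\alpha_k\leq\alpha_{k+1}/2$ for all $k<2n$, so $M\leq1/3$. If $\eta_1=4d$, then $4d(1-\alpha_0^2)\leq\lambda_0\leq d$ because $dI-A$ is positive semidefinite, so $M\geq3/4$. Hence $M=1/2$ for some $J$.

For this $J$, test the gap of the Doob transform $\phi^{-1}(Q+\lambda_0)\phi$ on $\one_{k\leq n}$. Its variance under $\phi^2$ is $1/4$. Its Dirichlet form is the sum of $\phi(x)\phi(y)$ over the edges between layers $n$ and $n+1$, which is at most $\frac d5\alpha_n\alpha_{n+1}$. Therefore $\lambda_1-\lambda_0\leq d\,2^{-n}$.
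\end{proof}

\section{Concluding remarks and further research}
\label{sec:ccl}

For independent stacks with $p_i\leq q_i$, the quasi-stationary description proposed in \cite{CSV} now comes with explicit error bounds in every dimension. In particular, $d$ identical stacks with fixed rates $p<q$, started empty and conditioned on no deadlock, are close to their QSD after a time $\log d/(2\gamma_\infty)+O(1)$, whatever the memory size.

Several cases are not covered. We have no comparable bound for expanding stacks ($p_i>q_i$), for correlated requests, or for general polytopes. The order of the gap is not determined for unequal rates or for $m<d$, where we only have the lower bound of Theorem~\ref{thm:main}. The constant $C_x$ in \eqref{eq:tvx} is exponential in the initial load, and we do not claim that it is optimal. Finally, Theorem~\ref{thm:banker} uses very unequal customers. We do not know whether the banker algorithm with identical, non-expanding customers has a dimension-free gap.

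\begin{thebibliography}{99}

\bibitem{AB} D. Aldous and M. Brown. Inequalities for rare events in time-reversible Markov chains I. In \emph{Stochastic Inequalities}, IMS Lecture Notes 22, 1992.

\bibitem{ALOV} N. Anari, K. Liu, S. Oveis Gharan and C. Vinzant. Log-concave polynomials III: Mason's ultra-log-concavity conjecture for independent sets of matroids. \emph{Proc. Amer. Math. Soc.} 152, 2024.

\bibitem{AC} B. Andrews and J. Clutterbuck. Proof of the fundamental gap conjecture. \emph{J. Amer. Math. Soc.} 24, 2011.

\bibitem{BCE} F. Barthe and D. Cordero-Erausquin. Invariances in variance estimates. \emph{Proc. London Math. Soc.} 106, 2013.

\bibitem{BCDP} A.-S. Boudou, P. Caputo, P. Dai Pra and G. Posta. Spectral gap estimates for interacting particle systems via a Bochner-type identity. \emph{J. Funct. Anal.} 232, 2006.

\bibitem{BH} P. Br\"and\'en and J. Huh. Lorentzian polynomials. \emph{Ann. of Math.} 192, 2020.

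\bibitem{BL} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22, 1976.

\bibitem{CSV} N. Champagnat, R. Schott and D. Villemonais. Probabilistic non-asymptotic analysis of distributed algorithms. arXiv:1802.02644, 2018.

\bibitem{CW} Z. Chen and S. Wang. High-dimensional ultra-log-concave distributions. arXiv:2609.23994, 2026.

\bibitem{CDS} F. Comets, F. Delarue and R. Schott. Distributed algorithms in an ergodic Markovian environment. \emph{Random Structures Algorithms} 30, 2007.

\bibitem{DHS} P. Diaconis, K. Houston-Edwards and L. Saloff-Coste. Analytic-geometric methods for finite Markov chains with applications to quasi-stationarity. \emph{ALEA} 17, 2020.

\bibitem{DM} P. Diaconis and L. Miclo. On quantitative convergence to quasi-stationarity. \emph{Ann. Fac. Sci. Toulouse Math.} 24, 2015.

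\bibitem{FGGS} E. Farhi, J. Goldstone, S. Gutmann and M. Sipser. Quantum computation by adiabatic evolution. arXiv:quant-ph/0001106, 2000.

\bibitem{Fla} P. Flajolet. The evolution of two stacks in bounded space and random walks in a triangle. In \emph{MFCS 1986}, LNCS 233.

\bibitem{Jia} W. Jiang. Discrete concavity of token-graph spectral radii via Lorentzian semigroups. arXiv:2609.25037, 2026.

\bibitem{Kla} B. Klartag. A Berry--Esseen type inequality for convex bodies with an unconditional basis. \emph{Probab. Theory Related Fields} 145, 2009.

\bibitem{Knu} D. E. Knuth. \emph{The Art of Computer Programming}, Vol.~1. Addison-Wesley, 1968.

\bibitem{LS} G. Louchard and R. Schott. Probabilistic analysis of some distributed algorithms. \emph{Random Structures Algorithms} 2, 1991.

\bibitem{Mai} R. S. Maier. Colliding stacks: a large deviations analysis. \emph{Random Structures Algorithms} 2, 1991.

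\bibitem{MS} R. S. Maier and R. Schott. The exhaustion of shared memory: stochastic results. In \emph{WADS 1993}, LNCS 709.

\bibitem{MZ} D. Mikulincer and I. Zadik. A dimension-free bound for isoperimetry of unconditional log-concave measures. arXiv:2609.38295, 2026.

\bibitem{Oca} W. O\c{c}afrain. Convergence to quasi-stationarity through Poincar\'e inequalities and Bakry--\'Emery criteria. arXiv:2001.07794, 2020.

\bibitem{TT} M. Tanzi and G. Tenaglia. Stability of quasi-stationary measures in high-dimensional products of mixing Markov chains. arXiv:2609.10178, 2026.

\bibitem{Yao} A. C. Yao. An analysis of a memory allocation scheme for implementing stacks. \emph{SIAM J. Comput.} 10, 1981.

\end{thebibliography}

\end{document}
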